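# Sharp Limits of a Conjectured Cramér–Rao Bound for Low-Rank Structured Elliptical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—For elliptical samples with a rank-$k$ plus identity covariance, Bouchard, Breloy, Ginolhac, Renaux and Pascal derived an intrinsic Cramér–Rao bound $\operatorname{tr}(\mathbf F^\dagger)$ for a divergence and conjectured a larger bound $\operatorname{tr}(\widetilde{\mathbf F}^{-1})$. We study this conjecture to first order in the sample size $n$. The dimension and the rank $k\ge2$ are fixed, the spikes are at least at the noise level, and the score has an exponential moment. We show that, for compound Gaussian data, no estimator is unbiased on an open set. We therefore consider locally unbiased estimators with values in a small geodesic ball, for which curvature terms are negligible.

In this class the conjecture is false. At suitable ill-conditioned parameters the smaller bound is asymptotically attained, and with the metric matched to the distribution the conjectured bound is too large by a factor tending to $k$. The conjecture does hold to first order when the condition number of the spikes is $o(n/\log n)$. This order is optimal for $k\ge3$, while for $k=2$ the threshold is an explicit multiple of $n\log^3n$. In the local minimax sense, the conjectured bound holds to first order at every condition number.

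## I. Introduction

Complex elliptically symmetric distributions are a standard model for heavy-tailed data [2]. Their covariance often has the form $R=I_p+U\Sigma U^H$, where $U$ spans a signal subspace of dimension $k$ and the eigenvalues of $\Sigma$, called spikes, are signal powers. These powers can differ by many orders of magnitude.

Performance limits for such parameters are naturally expressed through the intrinsic Cramér–Rao theory of Smith [3], extended to quotient manifolds in [4] and to elliptical distributions in [5]. This theory bounds the mean squared Riemannian distance. Bouchard *et al.* [1] apply it on the quotient $\mathcal M_{p,k}=(\mathrm{St}_{p,k}\times\mathcal H_k^{++})/\mathcal U_k$. Lacking a formula for the distance $\delta$, they measure errors with a divergence $d\ge\delta^2$ adapted from [6]. For unbiased estimators, and up to curvature terms, they obtain

$$\mathbb E\,d(\theta,\hat\theta)\ge\operatorname{tr}(\mathbf F^\dagger).\tag{1}$$

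They do not expect (1) to be attainable, and they conjecture in [1, Sec. V-C] that

$$\mathbb E\,d(\theta,\hat\theta)\ge\operatorname{tr}(\widetilde{\mathbf F}^{-1}),\tag{2}$$

where $\widetilde{\mathbf F}$ is the Fisher matrix in a basis adapted to $d$. Their simulations, at condition number 20, agree with (2).

Later work includes intrinsic Bayesian bounds [7], van Trees inequalities for principal subspaces [8] and bounds under arbitrary constraints [9]. These results concern squared distances or quadratic losses, and to our knowledge none of them decides (2). Our contributions fall into three parts. Assumptions (A1)–(A3) of section II apply throughout.

### A. Geometry at large condition number

We compare the divergence with the Riemannian logarithm, with constants that do not depend on $\Sigma$. The key feature is the following. If two spikes have a large ratio $\kappa$, rotating their eigenvectors by a tiny angle $t$ gives a divergence of order $\kappa t^2$. Yet no angle gives more than order $\log^2\kappa$. Rare large errors are thus much cheaper than the quadratic expansion behind (2) predicts.

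### B. The conjecture for locally unbiased estimators

The Cramér–Rao argument only uses that the bias and its derivative vanish at $\theta$. We study estimators with this property and with values in a ball of small radius $r$ around $\theta$. Theorem 1 gives their optimal risk to first order for two families of spectra. Together with the results that follow it, it shows:

- At suitable ill-conditioned parameters, (1) is asymptotically attained and (2) fails. With the choice of metric made in the experiments of [1], the optimal risk is asymptotic to $k/n$, whereas (2) predicts $k^2/n$ (corollary 1).
- Inequality (2) holds to first order when $\Sigma$ has condition number $o(n/\log n)$. For $k\ge3$ it can fail at order $n/\log n$. For $k=2$ it holds exactly up to an explicit multiple of $n\log^3n/r^2$ (theorem 2).
- For Gaussian and Student data, requiring the bias to vanish to any fixed higher order does not restore (2) (theorem 3).

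The idea of preserving unbiasedness through rare large errors is due to Basu [10], who used it for bounded losses. Here the errors must stay in a small ball of a curved space, and the thresholds come from this constraint. Our estimators depend on the point $\theta$, as does the classical locally unbiased estimator that attains the Cramér–Rao bound. They serve to delimit valid inequalities and are not meant as practical algorithms.

### C. Two other readings of the conjecture

If unbiasedness is required on an open set, then (1) and (2) are vacuous for compound Gaussian data, because no such estimator exists (proposition 3). This obstruction is of the kind studied by Liu and Brown [11]. If unbiasedness is replaced by a supremum of the risk over a shrinking neighborhood, then (2) holds to first order for all estimators, uniformly in the condition number (proposition 5). That proof uses the van Trees inequality [12].

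## II. Background

### A. Model, metric and divergence

We observe independent vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb C^p$ with density proportional to $\det(R)^{-1}g(\mathbf x^HR^{-1}\mathbf x)$, where $R=I_p+U\Sigma U^H$. The parameter $\theta=\pi(U,\Sigma)$ is the class of $(U,\Sigma)$ under $(U,\Sigma)\sim(UO,O^H\Sigma O)$, $O\in\mathcal U_k$. We make three assumptions.

- **(A1)** The integers $p>k\ge2$, the generator $g$ and the metric parameters $\alpha>0$, $\beta>-\alpha/k$ are fixed.
- **(A2)** The function $g$ is positive and $C^1$ on $(0,\infty)$. With $z=\mathbf x^HR^{-1}\mathbf x$ and $\psi=-zg'(z)/g(z)$, we have $\mathbb Ee^{t|\psi|}<\infty$ for some $t>0$. This covers the Gaussian and Student laws.
- **(A3)** At the reference point $\theta$, which may depend on $n$, the spikes satisfy $\sigma_1\ge\dots\ge\sigma_k\ge1$.

Unless stated otherwise, constants $C$ and $\mathcal O(\cdot)$ depend only on the quantities in (A1). The Frobenius norm is $\|\cdot\|$. By unitary invariance, we take $U=[I_k\ 0]^T$ and $\Sigma=\operatorname{diag}(\sigma_i)$.

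We recall the geometry of [1, Props. 1–3 and 6]. A tangent vector to the product manifold is $(U\Omega+U_\perp K,\ \Sigma^{1/2}Z\Sigma^{1/2})$, with $\Omega$ skew-Hermitian and $Z$ Hermitian. We denote it by $(\Omega,K,Z)$. Its squared norm is

$$\tfrac12\|\Omega\|^2+\|K\|^2+\alpha\|Z\|^2+\beta(\operatorname{tr}Z)^2,$$

and the geodesic with this initial velocity ends at

$$(\hat U,\hat\Sigma)=\big(e^JU,\ \Sigma^{1/2}e^Z\Sigma^{1/2}\big),\qquad J=\begin{pmatrix}\Omega&-K^H\\K&0\end{pmatrix}.\tag{3}$$

Geodesics of $\mathcal M_{p,k}$ are the projections of those with horizontal velocity.

Given $\hat\theta=\pi(\hat U,\hat\Sigma)$, let $O$ be the unitary polar factor of $U^H\hat U$, chosen measurably if this matrix is singular. Let $\Theta$ contain the principal angles between the two subspaces. The divergence is

$$d(\theta,\hat\theta)=\|\Theta\|^2+\alpha\|\widetilde Y\|^2+\beta(\operatorname{tr}\widetilde Y)^2,\qquad \widetilde Y=\log\big(\Sigma^{-1/2}O\hat\Sigma O^H\Sigma^{-1/2}\big).\tag{4}$$

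### B. The two bounds in coordinates

Set

$$\kappa_{ij}=\frac{\sigma_i}{\sigma_j},\qquad \nu_{ij}=\kappa_{ij}^{1/2}-\kappa_{ij}^{-1/2},\qquad w_{ij}=1+2\alpha\nu_{ij}^2,\qquad \tau_i=\frac{\sigma_i}{1+\sigma_i}.$$

For $i<j$ we have $C^{-1}\kappa_{ij}\le w_{ij}\le C\kappa_{ij}$. Vertical vectors satisfy $K=0$ and $Z_{ij}=\nu_{ij}\Omega_{ij}$. Each $\xi\in T_\theta\mathcal M_{p,k}$ therefore has a unique representative $(0,K,Y)$, and we write $\xi=(K,Y)$. Its horizontal lift $(\Omega,K,Z)$ satisfies

$$Z_{ij}=Y_{ij}/w_{ij},\qquad \Omega_{ij}=-2\alpha\nu_{ij}Z_{ij},\qquad Y_{ij}=Z_{ij}-\nu_{ij}\Omega_{ij}.\tag{5}$$

We use three quadratic forms and their bilinear versions:

$$\begin{aligned}
|\xi|^2=\langle\xi,\xi\rangle&=\|K\|^2+\alpha\sum_{i,j}|Y_{ij}|^2/w_{ij}+\beta(\operatorname{tr}Y)^2,\\
q(\xi)&=\|K\|^2+\alpha\|Y\|^2+\beta(\operatorname{tr}Y)^2,\\
F(\xi)/n&=2a\sum_j\sigma_j\tau_j\|K_{\cdot j}\|^2+a\sum_{i,j}\tau_i\tau_j|Y_{ij}|^2+(a-1)\Big(\sum_i\tau_iY_{ii}\Big)^2.
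\end{aligned}$$

The first is the Riemannian metric. The last is the Fisher metric of [1, Cor. 1], where $a=\alpha^{++}=\mathbb E\psi^2/(p(p+1))>p/(p+1)$. By (A3),

$$|\xi|^2\le q(\xi)\le CF(\xi)/n.$$

The tangent space splits into summands $V_c$ that are orthogonal for all three forms:

- $V_0$, where $K=0$ and $Y$ is diagonal;
- $V_j$, $1\le j\le k$, where only the $j$th column of $K$ is nonzero;
- the real planes $V_{ij}$, $i<j$, where only $Y_{ij}=\overline{Y_{ji}}$ is nonzero.

We write $\xi_c$ for the component of $\xi$ in $V_c$. On $V_c$ we have $q=w_c|\cdot|^2$, with $w_0=w_j=1$. Let $b_c$ be the sum of $q$ over an $F$-orthonormal basis of $V_c$. The two bounds of [1] are then

$$\operatorname{tr}(\mathbf F^\dagger)=\sum_c\frac{b_c}{w_c},\qquad \operatorname{tr}(\widetilde{\mathbf F}^{-1})=\sum_cb_c,\tag{6}$$

where

$$b_j=\frac{p-k}{na\sigma_j\tau_j},\qquad b_{ij}=\frac{2\alpha}{na\tau_i\tau_j},\qquad \frac1{Cn}\le b_0\le\frac Cn.$$

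On $V_{ij}$ we have $F=f_{ij}|\cdot|^2$, with $f_{ij}=2w_{ij}/b_{ij}\ge n\kappa_{ij}/C$.

### C. The score

Let $S(\eta)$ be the derivative of the log-likelihood at $\theta$ in the direction $\eta$. Define the random tangent vector $v$ by $F(v,\eta)=S(\eta)$ for all $\eta$, and put $s^2=F(v)$ and $s_c^2=F(v_c)$. Then $\mathbb E[vS(\eta)]=\eta$ and $\mathbb E\,q(v_c)=b_c$.

Each $S(\eta)$ is a linear function of $\sum_{i\le n}(\psi_i\mathbf u_i\mathbf u_i^H-I_p)$, where $\mathbf u_i=R^{-1/2}\mathbf x_i/\sqrt{z_i}$. Let $G_n\in\mathbb R^{p^2}$ be this sum, standardized to have identity covariance. Its law does not depend on $\theta$, and each of its moments is bounded in $n$. The numbers $s$ and $s_c$ are norms of orthogonal projections of $G_n$.

By (A2), $G_n/\sqrt{\log n}$ satisfies a large deviation principle with speed $\log n$ and rate $\|\cdot\|^2/2$ [13, Thm. 3.7.1]. Hence, for fixed $u>0$ and uniformly in $\theta$,

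$$\mathbb P(s_{ij}^2\ge2u\log n)\ge n^{-u-o(1)},\qquad \mathbb E\big[s\,\mathbf 1\{s^2>2u\log n\}\big]\le n^{-u+o(1)}.\tag{7}$$

For the first inequality, apply the principle to finitely many small balls, chosen so that each half-space at distance $\sqrt{2u}$ from the origin contains one close to its nearest point. For the second, use $s\le\|G_n\|$ and Hölder's inequality.

## III. Riemannian Geometry at Large Condition Number

Let $\xi$ have norm $\rho\le\rho_0$, where $\rho_0$ is a small constant, and let $\hat\theta=\exp_\theta\xi$ be given by (3) and (5). Let $\widetilde K$ be the Grassmann logarithm of $\operatorname{span}(\hat U)$ at $\operatorname{span}(U)$, so that $\|\widetilde K\|=\|\Theta\|$. With $\zeta=(\widetilde K,\widetilde Y)$, formula (4) becomes

$$d=d(\theta,\hat\theta)=q(\zeta),\qquad e^{\widetilde Y}=We^ZW^H,\qquad W=\Sigma^{-1/2}O\Sigma^{1/2}.\tag{8}$$

In particular $\operatorname{tr}\widetilde Y=\operatorname{tr}Z$. Proposition 1 compares $\zeta$ with $\xi$.

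**Proposition 1.** *Let $h=\rho+\sqrt d$ and $\phi=(F(\xi)/n)^{1/2}$. If $\rho_0$ is small enough, then:*

*(a) $\|O-I-\Omega\|\le C\rho\|\Omega\|$ and $\|\widetilde K-K\|\le C\rho^2$;*

*(b) $|\nu_{ij}O_{ij}|\le Che^{Ch}$ for all $i,j$;*

*(c) $|\zeta-\xi|\le Ch^2$, and if $h\le2$ then $|(\zeta-\xi)_{ij}|\le C\big(\rho\|\Omega\|+h^2w_{ij}^{-1/2}\big)$;*

*(d) if $\phi\le\rho_0$, then $d=q(\xi)+\mathcal O(\phi^3)$.*

*Proof:* (a) Near the origin, $O$ and $\widetilde K$ are smooth functions of $(\Omega,K)$ that do not involve $\Sigma$. Their linear terms are $\Omega$ and $K$. When $\Omega=0$, the matrix $U^H\hat U=\cos\sqrt{K^HK}$ is positive definite, so $O=I$. Taylor's formula gives (a).

(b) By (8), there is a unitary $V$ such that $W=e^{\widetilde Y/2}Ve^{-Z/2}$ and $W^{-H}=e^{-\widetilde Y/2}Ve^{Z/2}$. Since $\|\widetilde Y\|+\|Z\|\le Ch$, we get $\|W-W^{-H}\|\le Che^{Ch}$. On the other hand $W^{-H}=\Sigma^{1/2}O\Sigma^{-1/2}$, so $(W-W^{-H})_{ij}=-\nu_{ij}O_{ij}$.

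(c) If $h>2$, use $|\zeta|+|\xi|\le h$. Now let $h\le2$. As $\kappa_{ij}^{\pm1/2}\le1+|\nu_{ij}|$, parts (a) and (b) show that $W-I$ and $W^{-H}-I$ are $\mathcal O(h)$. Expanding $We^Z=e^{\widetilde Y}W^{-H}$ gives $\widetilde Y=Z+W-W^{-H}+\mathcal O(h^2)$. By (5),

$$\widetilde Y_{ij}-Y_{ij}=-\nu_{ij}(O-I-\Omega)_{ij}+\mathcal O(h^2).$$

Divide by $w_{ij}^{1/2}$ and apply (a).

(d) Put $\sigma_i=1$ for $i>k$, and define

$$N(X)=\sum_{i,j}\max(\sigma_i/\sigma_j,\ \sigma_j/\sigma_i)^{1/2}\,|X_{ij}|.$$

This norm is submultiplicative and invariant under adjoints. By (5) and the formula for $F$, we have $N(J)+\|Z\|\le C\phi$.

Let $M=U^He^JU$. The exponential series gives $N(M-I-\Omega)\le C\phi^2$, hence $N(MM^H-I)\le C\phi^2$. The binomial series for $O=(MM^H)^{-1/2}M$ then gives $N(O-I-\Omega)\le C\phi^2$. Therefore

$$W=I+\Sigma^{-1/2}\Omega\Sigma^{1/2}+\mathcal O(\phi^2),$$

where the middle term is $\mathcal O(\phi)$. By (8) and (5), $\widetilde Y=Y+\mathcal O(\phi^2)$. Together with (a) and $\rho\le C\phi$, this proves (d). ∎

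We will also need the covariance $R'$ of the endpoint (3). With $T=\operatorname{diag}(\tau_i)$ and $J'=R^{-1/2}JR^{1/2}$,

$$R^{-1/2}R'R^{-1/2}=e^{J'}\operatorname{diag}\big(I+T^{1/2}(e^Z-I)T^{1/2},\ I_{p-k}\big)\,e^{J'^H}.\tag{9}$$

The estimate of $N(J)$ shows that $\|J'\|+\|Z\|\le C\phi$. This holds both for the horizontal lift of $\xi$ and for its representative $(0,K,Y)$.

Proposition 2 controls the curvature terms. We denote by $H_\xi$ the Hessian at $\theta$ of $\frac12\delta^2(\cdot,\exp_\theta\xi)$.

**Proposition 2.** *There is a constant $r_0\in(0,\rho_0]$ such that the injectivity radius of $\mathcal M_{p,k}$ exceeds $3r_0$, and $\|H_\xi-I\|_{\rm op}\le C|\xi|^2$ whenever $|\xi|\le r_0$.*

*Proof:* Rescaling $\Sigma$ is an isometry, so (A3) is no restriction here. The product manifold is homogeneous. It is thus complete with bounded curvature, and the quotient is complete.

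Every vertical vector is a value of a field $\mathcal V=(U\Omega,\Sigma\Omega-\Omega\Sigma)$ with constant $\Omega$. We claim that $|\overline\nabla_X\mathcal V|\le C|X|\,|\mathcal V|$. On the Stiefel factor, this follows from compactness and $\|\Omega\|\le\sqrt2|\mathcal V|$. On the other factor, put $\Omega'=\Sigma^{1/2}\Omega\Sigma^{-1/2}$. By [1, Prop. 2], the covariant derivative in the direction $Z$ has coordinate

$$Z\Omega'+\Omega'^HZ-\operatorname{herm}\big((\Omega'+\Omega'^H)Z\big).$$

Since $|\Omega'_{ij}|\le(1+|\nu_{ij}|)|\Omega_{ij}|\le C|\mathcal V|$, the claim follows.

For orthonormal horizontal fields $X,X'$, we have $\langle\overline\nabla_XX',\mathcal V\rangle=-\langle X',\overline\nabla_X\mathcal V\rangle$. The vertical part of $\overline\nabla_XX'$ is therefore bounded. O'Neill's formula adds three times its squared norm to the sectional curvature, so the curvature of the quotient is bounded.

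Next, suppose that $\exp_\theta\xi=\theta$ with $0<|\xi|\le\rho_0$. Then $\zeta=0$, and proposition 1(c) gives $|\xi|\le C|\xi|^2$. Geodesic loops thus have length bounded below. By Klingenberg's lemma, the injectivity radius at a point is at least the smaller of the conjugate radius and half the length of the shortest loop there. This proves the first assertion. The second is the Hessian comparison theorem under two-sided curvature bounds. These three classical results can be found in [14]. ∎

## IV. Unbiased Estimation on the Quotient

Section IV-A identifies a notion of unbiasedness for which the conjecture has content. Section IV-B constructs estimators that satisfy it exactly.

### A. Exact and local unbiasedness

The bias of an estimator is the vector field $\theta'\mapsto\mathbb E_{\theta'}[\log_{\theta'}\hat\theta]$ [3]. Proposition 3 covers the compound Gaussian laws, which include the Gaussian and Student laws.

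**Proposition 3.** *If $g$ is the Laplace transform of a positive measure, no estimator has zero bias on a nonempty open set.*

*Proof:* By (3), $\log\det\Sigma$ is an affine function along geodesics. Zero bias near $\pi(U,\Sigma)$ therefore implies

$$\mathbb E_t[\log\det\hat\Sigma]=k\log t+\log\det\Sigma$$

for real $t$ near 1, where $\mathbb E_t$ refers to $R_t=I_p+tU\Sigma U^H$. In particular, $\log\det\hat\Sigma$ is integrable at some $t_1>1$.

For complex $t$ in a neighborhood of $[0,1]$, the real part of $\mathbf x^HR_t^{-1}\mathbf x$ is at least $\mathbf x^HR_{t_1}^{-1}\mathbf x$. Hence $|g(\mathbf x^HR_t^{-1}\mathbf x)|\le g(\mathbf x^HR_{t_1}^{-1}\mathbf x)$, and the left-hand side extends holomorphically to this neighborhood. The identity then holds on $(0,1]$. This is impossible, since its left-hand side stays bounded as $t\to0$. ∎

We therefore keep only what the Cramér–Rao argument uses.

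**Definition 1.** *Let $0<r\le r_0$. An estimator is locally unbiased at $\theta$ with radius $r$ if it takes values in the closed geodesic ball of radius $r$ around $\theta$, and if its bias and the covariant derivative of its bias vanish at $\theta$. We denote by $\mathcal R_n(\theta,r)$ the infimum of $\mathbb E_\theta\,d(\theta,\hat\theta)$ over these estimators.*

Under (A2) the model is differentiable in quadratic mean [15, Lemma 7.6], so expectations of bounded statistics can be differentiated. With $\xi=\log_\theta\hat\theta$, local unbiasedness reads

$$\mathbb E\,\xi=0,\qquad \mathbb E[\xi S(\eta)]=A\eta\ \text{ for all }\eta,\qquad A=\mathbb E\,H_\xi.\tag{10}$$

The curvature terms dropped in [1] come from $A-I$. If $\mathbb E\,d=\mathcal O(1/n)$, then proposition 2 and $|\xi|^2\le d$ give $\|A-I\|_{\rm op}=\mathcal O(1/n)$. Expanding $v_c$ in an $F$-orthonormal basis $(\eta_l)$ of $V_c$, we then find

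$$\mathbb E\,q(v_c,\xi)=w_c\sum_l\langle\eta_l,A\eta_l\rangle=b_c\big(1+\mathcal O(1/n)\big).\tag{11}$$

Since $d\ge|\xi|^2\ge2\langle v,\xi\rangle-|v|^2$, it follows that

$$\mathcal R_n(\theta,r)\ge\big(1-\mathcal O(1/n)\big)\operatorname{tr}(\mathbf F^\dagger).$$

Thus, in the class of definition 1, neglecting curvature is legitimate and (1) is valid uniformly in $\theta$.

### B. Estimators with rare large errors

Proposition 4 carries a fraction $\mu_{ij}$ of the constraint (10) on $V_{ij}$ by a linear function of the score. The rest is carried by rare jumps.

**Proposition 4.** *Fix $r\le r_0$ and $\ell>0$. For each $n$, let $\mathcal L$ be a set of pairs $i<j$ with $\kappa_{ij}\ge n/\log n$. For each pair in $\mathcal L$, let $\mu_{ij}\in[0,1]$, and let $\xi^{ij}$ be a tangent vector of norm at most $r$, with no component in $V_0$, whose component in $V_{ij}$ has norm $\ell_{ij}\ge\ell$. Put $D_{ij}=d(\theta,\exp_\theta\xi^{ij})$, and $\mu_c=1$ for all other summands. Then*

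$$\mathcal R_n(\theta,r)\le(1+o(1))\Bigg[\sum_c\mu_c^2b_c+\sum_{ij\in\mathcal L}\frac{\sqrt2\,(1-\mu_{ij})D_{ij}}{\ell_{ij}\sqrt{f_{ij}\log n}}\Bigg].$$

*Proof:* Constants may depend on $\ell$. The phase of the first entry of $\mathbf x_1$ is uniform and independent of the matrices $\mathbf x_i\mathbf x_i^H$, under every parameter. We use it for all random choices below, so the estimator is a function of the data.

*Symmetry.* Let $\mathcal G$ be the group of matrices $\operatorname{diag}(t_1,\dots,t_k,Q')$ with $|t_i|=1$ and $Q'\in\mathcal U_{p-k}$. It fixes $\theta$ and preserves the metric, the divergence and the law of the data. It acts trivially on $V_0$. The other summands are nontrivial, pairwise inequivalent irreducible real representations. Equivariant operators therefore preserve each summand.

Let $\mathcal A$ be the compact convex set of equivariant self-adjoint operators $A$ with $\|A-I\|_{\rm op}\le1/2$. Such an $A$ acts on $V_{ij}$ as a real scalar $A_{ij}$. On each summand, $F$ is within constant factors of a multiple of $|\cdot|^2$. The two operator norms of an equivariant operator are thus comparable.

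Given $A\in\mathcal A$, we build a random vector $\xi$ that satisfies the first two equations of (10). Fix $\varepsilon\in(0,1/2)$ and set

$$t^2=2(1-\varepsilon)\log n,\qquad m_{ij}=\mathbb E\big[s_{ij}\mathbf 1\{s_{ij}\ge t\}\big],\qquad P_{ij}=\frac{2(1-\mu_{ij})A_{ij}}{\ell_{ij}\sqrt{f_{ij}}\,m_{ij}}.$$

By (7) and $f_{ij}\ge n^2/(C\log n)$, we have $P_{ij}\le n^{-\varepsilon+o(1)}$. Choose the branch $ij\in\mathcal L$ with probability $P_{ij}$, and the linear branch with the remaining probability $P_0=1-o(1)$.

*Branch $ij$.* If $s_{ij}<t$, set $\xi=0$. Otherwise set $\xi=Q\cdot\xi^{ij}$, where $Q$ is uniform among the elements of $\mathcal G$ that turn the $V_{ij}$ component of $\xi^{ij}$ into the direction of $v_{ij}$.

These elements form a coset of the subgroup $\{t_i=t_j\}$, whose fixed space is $V_0\oplus V_{ij}$. The conditional mean of $\xi$ given $v$ is therefore

$$\ell_{ij}\,\mathbf 1\{s_{ij}\ge t\}\,v_{ij}/|v_{ij}|.$$

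By symmetry, it is centered and uncorrelated with $S(\eta)$ for $\eta$ in the other summands. For $\eta\in V_{ij}$ we have $S(\eta)=f_{ij}\langle v_{ij},\eta\rangle$, and $v_{ij}$ is rotation invariant in this plane. The contribution of the branch to $\mathbb E[\xi S(\eta)]$ is thus

$$\tfrac12P_{ij}\ell_{ij}\sqrt{f_{ij}}\,m_{ij}\,\eta_{ij}=(1-\mu_{ij})A_{ij}\eta_{ij}.$$

The probability of an actual jump is

$$P_{ij}\,\mathbb P(s_{ij}\ge t)\le\frac{2(1-\mu_{ij})A_{ij}}{\ell_{ij}\sqrt{f_{ij}}\;t}=\mathcal O(1/n).\tag{12}$$

*Linear branch.* Let $\chi=\mathbf 1\{s^2\le n^{1/4}\}$, $u=\chi v-\mathbb E[\chi v]$ and $B\eta=\mathbb E[uS(\eta)]$. The operator $B$ is equivariant. In the operator norm of $F$, its distance to $I$ is at most $\mathbb E[(1-\chi)s^2]=o(1)$. Set

$$\xi=P_0^{-1}\sum_c\mu_c\,(AB^{-1}u)_c.$$

This branch is centered and contributes $\sum_c\mu_c(A\eta)_c$ to $\mathbb E[\xi S(\eta)]$. Moreover $F(\xi)\le C(1+\chi s^2)$, so $|\xi|\le r$ for large $n$.

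*Fixed point.* Altogether $\mathbb E\,\xi=0$, $\mathbb E[\xi S(\eta)]=A\eta$ and $\mathbb E|\xi|^2=\mathcal O(1/n)$, uniformly in $A$. The law of $\xi$ is $\mathcal G$-invariant. By proposition 2, the continuous map $A\mapsto\mathbb EH_\xi$ sends $\mathcal A$ into itself for large $n$. Brouwer's theorem provides a fixed point, which satisfies $A=I+\mathcal O(1/n)$. For this $A$, the estimator $\exp_\theta\xi$ satisfies (10) exactly.

*Risk.* We have $\mathbb EF(u-v)=o(1)$ and $AB^{-1}=I+o(1)$. By proposition 1(d), the linear branch contributes $\sum_c\mu_c^2b_c+o(1/n)$. Each jump costs $D_{ij}$, and its probability is bounded in (12). Since $b_0\ge1/(Cn)$ and $\varepsilon$ is arbitrary, the result follows. ∎

## V. Range of Validity of the Conjectured Bound

Section V-A computes the optimal risk and disproves (2). Section V-B gives the thresholds. Sections V-C and V-D treat higher-order unbiasedness and the minimax risk.

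### A. Optimal risk

For $i<j$, define

$$\lambda_{ij}=\min\Bigg\{1,\ \frac1{2r}\sqrt{\frac{a\tau_i\tau_j\,n\log^3n}{\kappa_{ij}}}\Bigg\},\qquad \mathcal C_n(\theta,r)=\operatorname{tr}(\widetilde{\mathbf F}^{-1})-\sum_{i<j}(1-\lambda_{ij})^2\,b_{ij}.$$

**Theorem 1.** *Assume (A1)–(A3) and fix $0<r\le r_0$. Along every sequence $\theta=\theta_n$,*

$$\mathcal R_n(\theta,r)\le(1+o(1))\,\mathcal C_n(\theta,r).$$

*Moreover, $\mathcal R_n(\theta,r)\sim\mathcal C_n(\theta,r)$ in each of the following cases:*

*(i) for each pair $i<j$, either $\kappa_{ij}=o(n/\log n)$ or $\kappa_{ij}/(n\log^3n)\to\infty$;*

*(ii) for some fixed $\gamma>0$, each pair $i<j$ has $\kappa_{ij}=1$ or $\kappa_{ij}\ge n^\gamma$, and $r\le r_1(\gamma)$. Here $r_1(\gamma)\in(0,r_0]$ depends only on $\gamma$ and the quantities in (A1).*

*Proof:* *Upper bound.* Apply proposition 4 with $\mathcal L=\{ij:\lambda_{ij}<1\}$, with $\mu_{ij}=\lambda_{ij}$, and with $\xi^{ij}\in V_{ij}$ of norm $r$. For large $n$, all pairs in $\mathcal L$ have $\kappa_{ij}\ge n$.

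For this jump $K=0$, and $\Omega$ and $Z$ involve only the coordinates $i$ and $j$. By (8), $\widetilde Y$ has trace zero and at most two nonzero eigenvalues, each of modulus at most $\log\kappa_{ij}+C$. Hence $D_{ij}\le2\alpha(\log\kappa_{ij}+C)^2$. Using $f_{ij}=2w_{ij}/b_{ij}$ and $w_{ij}\sim2\alpha\kappa_{ij}$, we obtain

$$\frac{\sqrt2\,D_{ij}}{r\sqrt{f_{ij}\log n}}\le(2+o(1))\,\lambda_{ij}\Big(\frac{\log\kappa_{ij}}{\log n}\Big)^2b_{ij}=(2\lambda_{ij}+o(1))\,b_{ij}.$$

For the last equality, the ratio of logarithms tends to 1 when $\kappa_{ij}\le n\log^6n$. Beyond that value, both coefficients of $b_{ij}$ tend to 0. The pair thus contributes $\lambda_{ij}^2+2\lambda_{ij}(1-\lambda_{ij})=1-(1-\lambda_{ij})^2$ times $b_{ij}$, up to $o(1/n)$.

*Reduction of the lower bound.* Consider an estimator as in definition 1. We may assume that $\mathbb E\,d\le\operatorname{tr}(\widetilde{\mathbf F}^{-1})$, so that (11) applies. Since $\rho^2\le d$, proposition 1 applies with $h\le2\sqrt d$.

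Set $\mu_0=\mu_j=1$. In case (i), set $\mu_{ij}=1$ for the small ratios and $\mu_{ij}=0$ for the large ones. In case (ii), set $\mu_{ij}=\lambda_{ij}$. Define

$$y=\sum_c\mu_cv_c,\qquad y^\sharp=\sum_c\mu_cw_cv_c,$$

so that $q(y,\cdot)=\langle y^\sharp,\cdot\rangle$. We have $|y^\sharp_c|\le\Gamma_cs_c$, where

$$\Gamma_{ij}=\mu_{ij}\sqrt{w_{ij}b_{ij}/2}\le C\sqrt{\kappa_{ij}/n},\qquad \Gamma_0,\ \Gamma_j\le C/\sqrt n.$$

Thus $|y^\sharp|\le\Gamma s$, with $\Gamma=\max_c\Gamma_c$. In case (i), $\Gamma=o(1/\sqrt{\log n})$. In case (ii), the definition of $\lambda_{ij}$ gives

$$\Gamma\le(1+o(1))\,\frac{\alpha\log^{3/2}n}{\sqrt2\,r}.\tag{13}$$

Fix $\varepsilon\in(0,1/2)$. We will show that, for large $n$, on the event $s^2\le2(1+\varepsilon)\log n$,

$$2q(y,\xi)\le q(y)+(1+C\varepsilon)\,d.\tag{14}$$

By (7), the complementary event contributes at most $2r\Gamma n^{-1-\varepsilon+o(1)}=o(1/n)$ to $2\mathbb E\,q(y,\xi)$. Taking expectations and using (11) then yields

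$$(1+C\varepsilon)\,\mathbb E\,d\ge\sum_c(2\mu_c-\mu_c^2)\,b_c-o(1/n)=\mathcal C_n-o(1/n).$$

This suffices, because $\mathcal C_n\ge b_0$ and $\varepsilon$ is arbitrary. All terms $o(1)$ below are uniform over the estimator and over the event considered.

*Proof of (14) in case (i).* Since $d=q(\zeta)$,

$$2q(y,\xi)\le q(y)+d+2\langle y^\sharp,\xi-\zeta\rangle.\tag{15}$$

Here $|y^\sharp|=o(1)$, and $|\xi-\zeta|\le Cd$ by proposition 1(c). This gives (14).

*Proof of (14) in case (ii).* By (5), $\Omega_{ij}=0$ when $\sigma_i=\sigma_j$. As $\rho_0$ is small, parts (a) and (b) of proposition 1 imply

$$\|\Omega\|\le2\Big(\sum_{\sigma_i\ne\sigma_j}|O_{ij}|^2\Big)^{1/2}\le Cn^{-\gamma/2}\sqrt d\;e^{C\sqrt d}.\tag{16}$$

Suppose first that $d\le1$. On a plane with $\kappa_{ij}\ge n^\gamma$, proposition 1(c) and (16) give $|(\xi-\zeta)_{ij}|\le Cn^{-\gamma/2}d$, while $|y^\sharp_{ij}|\le Cr^{-1}\log^2n$. On every other summand, $|(\xi-\zeta)_c|\le Cd$ and $|y^\sharp_c|=o(1)$. So (15) again gives (14).

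Now suppose that $d>1$. Let $\omega$ be the largest $|\Omega_{ij}|$ among pairs with $\kappa_{ij}\ge n^{1-\varepsilon}$, or $\omega=0$ if there is no such pair. For these pairs $|\xi_{ij}|\le2\omega$, by (5). The remaining components of $y^\sharp$ are $o(1)$. Hence

$$2q(y,\xi)\le o(1)+C_1r^{-1}\omega\log^2n.\tag{17}$$

By (16), there is $c_\gamma>0$ such that $d\le c_\gamma\log^2n$ implies $\omega\le n^{-\gamma/4}$ for large $n$. By proposition 1(a), there is $C_2$ such that $\|O-I-\Omega\|\le C_2r^2$. The constants $C_1$, $C_2$ and $c_\gamma$ do not depend on $r$. Set $r_1(\gamma)=\min\{r_0,\ c_\gamma/(4C_1C_2)\}$. Three cases remain.

1. If $d\le c_\gamma\log^2n$, the right-hand side of (17) is $o(1)$, hence less than $d$.
2. If $d>c_\gamma\log^2n$ and $\omega\le2C_2r^2$, it is at most $o(1)+\frac12c_\gamma\log^2n\le d$.
3. If $\omega>2C_2r^2$, then $|O_{ij}|$ and $|O_{ji}|$ are at least $C_2r^2$ for a pair with $\kappa_{ij}\ge n^{1-\varepsilon}$. Both $W$ and $W^{-1}$ then have an entry of modulus at least $C_2r^2n^{(1-\varepsilon)/2}$. By (8), $\widetilde Y$ has eigenvalues of both signs with modulus at least $(1-\varepsilon-o(1))\log n$, and its trace is bounded. Thus $d\ge(2\alpha-o(1))(1-\varepsilon)^2\log^2n$. On the other hand, (13) gives $2q(y,\xi)\le2r\Gamma s\le(2\alpha+o(1))\sqrt{1+\varepsilon}\,\log^2n$.

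In each case (14) holds. ∎

**Corollary 1.** *Assume (A1)–(A2), let $\sigma_i=n^{2(k+1-i)}$ and fix $0<r\le r_0$. Then*

$$\mathcal R_n(\theta,r)\sim\operatorname{tr}(\mathbf F^\dagger),\qquad n\big(\operatorname{tr}(\widetilde{\mathbf F}^{-1})-\mathcal R_n(\theta,r)\big)\to k(k-1)\,\alpha/a.$$

*For the matched metric $\alpha=a$, $\beta=a-1$, we have $n\mathcal R_n\to k$ and $n\operatorname{tr}(\widetilde{\mathbf F}^{-1})\to k^2$.*

*Proof:* Case (i) applies, with $\lambda_{ij}\to0$, $w_{ij}\to\infty$ and $\tau_i\to1$. The first claims follow from (6). For the matched metric, $F/n$ tends to $q$ on $V_0$, so $nb_0\to k$. Also $nb_j\to0$ and $nb_{ij}\to2$. ∎

For the estimators of definition 1, inequality (2) is therefore false, and (1) cannot be multiplied by any constant larger than 1.

### B. Thresholds

**Theorem 2.** *Assume (A1)–(A3), fix $0<r\le r_0$ and let $\kappa=\sigma_1/\sigma_k$.*

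*(a) If $\kappa=o(n/\log n)$, then $\mathcal R_n\sim\operatorname{tr}(\widetilde{\mathbf F}^{-1})$.*

*(b) If $k=2$ and $r\le r_1(1/2)$, then $\mathcal R_n\sim\mathcal C_n$ along every sequence. In particular, $\mathcal R_n\sim\operatorname{tr}(\widetilde{\mathbf F}^{-1})$ if and only if*

$$\limsup_{n\to\infty}\ \frac{4r^2\kappa}{a\tau_1\tau_2\,n\log^3n}\le1.$$

*(c) If $k\ge3$, there is a constant $L$, depending also on $r$, such that for $\Sigma=\operatorname{diag}(Ln/\log n,2,1,\dots,1)$,*

$$\limsup_{n\to\infty}\ \mathcal R_n/\operatorname{tr}(\widetilde{\mathbf F}^{-1})<1.$$

*Proof:* Part (a) is case (i) of theorem 1. For (b), apply case (i) to the indices $n$ with $\kappa\le\sqrt n$, and case (ii) to the others.

For (c), we construct a jump that has bounded divergence and a nonzero component across the large spectral gap. Let $K$ have first row $(t,t,0,\dots,0)$ and all other rows zero, with $t>0$ small. Put $G=K^HK$. At $\Omega=0$, the derivative of $U^He^JU$ in the direction $\Omega$ is the skew-Hermitian matrix

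$$\int_0^1\cos\big((1-x)\sqrt G\big)\,\Omega\,\cos\big(x\sqrt G\big)\,dx=\Omega-\tfrac16(G\Omega+\Omega G)+\mathcal O(t^4\|\Omega\|).$$

Let $\Xi$ be the corresponding derivative of $O$. Differentiating the polar decomposition and taking skew-Hermitian parts shows that this integral equals $\frac12(\Xi\cos\sqrt G+\cos\sqrt G\;\Xi)$. Therefore

$$\Xi=\Omega+\tfrac1{12}(G\Omega+\Omega G)+\mathcal O(t^4\|\Omega\|).\tag{18}$$

Now let $\Omega$ be skew-Hermitian with $\Omega_{23}=u\in\mathbb R$, with $\Omega_{1j}=\omega_j$ for $2\le j\le k$, and with all other entries on or above the diagonal equal to zero. Fix $t$ small. By (18), the map $\omega\mapsto(O_{12},\dots,O_{1k})$ has an invertible derivative at $(u,\omega)=(0,0)$. The implicit function theorem gives $\omega(u)\to0$ for which these entries of $O$ vanish.

If $\omega=0$, then (18) gives $O_{13}=u\big(t^2/12+\mathcal O(t^4)\big)+\mathcal O(u^2)$. Hence $\omega(u)\ne0$ for small $u\ne0$. Fix such a $u$, and an index $j$ with $\omega_j(u)\ne0$. None of these choices depends on $n$ or $L$.

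Complete $(\Omega,K)$ to a horizontal vector by setting $Z_{il}=-\Omega_{il}/(2\alpha\nu_{il})$ where $\Omega_{il}\ne0$, and $Z_{il}=0$ elsewhere. This is possible because $\nu_{23}=1/\sqrt2$ and $\nu_{1l}\to\infty$ for $l\ge2$. If $t$ and $u$ are small enough, the resulting vector $\xi^{1j}$ has norm at most $r$. It has no component in $V_0$, and $\ell_{1j}\ge|\omega_j|$.

The unitary matrix $O$ is block diagonal, with blocks of sizes $1$ and $k-1$. Hence $\|W^{\pm1}\|_{\rm op}\le\sqrt2$ and $D_{1j}\le C$. For $L\ge2$, proposition 4 with $\mathcal L=\{1j\}$ and $\mu_{1j}=0$ gives

$$\mathcal R_n\le(1+o(1))\Big[\operatorname{tr}(\widetilde{\mathbf F}^{-1})-b_{1j}+\frac{C}{|\omega_j|\,n\sqrt L}\Big].$$

Since $b_{1j}\ge2\alpha/(na)$ and $\operatorname{tr}(\widetilde{\mathbf F}^{-1})=\mathcal O(1/n)$, a large enough $L$ proves (c). ∎

### C. Unbiasedness of higher order

One might hope to recover (2) with a requirement that lies between definition 1 and exact unbiasedness. Theorem 3 shows that no finite order is enough.

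**Theorem 3.** *Assume (A1), with Gaussian or Student data. Let $\theta$ be as in corollary 1, and fix $0<r\le r_0$ and an integer $m\ge1$. For large $n$, there is an estimator with values in the ball of radius $r$ around $\theta$ whose bias vanishes at $\theta$ together with all its derivatives up to order $m$, and whose risk at $\theta$ is $(1+o(1))\operatorname{tr}(\mathbf F^\dagger)$.*

*Proof:* Constants may depend on $m$.

*Geometry.* Where the spikes are distinct, parametrize $\mathcal M_{p,k}$ by the eigenlines and by $x_i=\log\sigma_i$. By (5), the metric is

$$\|K\|^2+\sum_{i<j}(1-w_{ij}^{-1})|\Omega_{ij}|^2+\alpha\sum_i\dot x_i^2+\beta\Big(\sum_i\dot x_i\Big)^2,$$

where $\Omega$ is now the rotation velocity of the eigenlines and $w_{ij}=1+8\alpha\sinh^2((x_i-x_j)/2)$. Translate $x$ by its value at $\theta_n$. These metrics then converge, with all derivatives on compact sets, to a fixed product metric.

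In normal coordinates at $\theta$, write

$$\log_{\exp_\theta\eta}(\exp_\theta\xi)=\xi-\eta+E(\eta,\xi).$$

By this convergence, each derivative of $E$ is bounded uniformly in $n$ on a fixed neighborhood of the origin. Moreover $E(0,\xi)=E(\eta,0)=0$ and $\partial_\eta E(0,\xi)=I-H_\xi$.

Let $(\eta_l)$ be an $F$-orthonormal basis adapted to the summands, and put $\eta(t)=\sum_lt_l\eta_l$. All basis vectors have norm $\mathcal O(n^{-1/2})$, and those in the planes $V_{ij}$ have norm $\mathcal O(n^{-3/2})$. For multi-indices $|\iota|\le m$, we obtain

$$\Big|\partial_t^\iota E(\eta(t),\xi)\big|_{t=0}\Big|\le C\big(n^{-1/2}|\xi|^2+n^{-1}|\xi|\big).\tag{19}$$

*Statistics.* Let $L(t)$ be the likelihood ratio of $\exp_\theta\eta(t)$ to $\theta$, and let $L_\iota=\partial^\iota L(0)$. By (9), the one-sample ratio is a smooth function of $t/\sqrt n$. Its derivatives at zero are uniformly bounded by polynomials in $z$ for Gaussian data, and by constants for Student data. In both cases we may differentiate under the integral.

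By independence, the Taylor series of $\mathbb E[L(t^{1})\cdots L(t^{N})]$ is, coefficient by coefficient,

$$\Big(1+n^{-1}\sum_{i<j}t^{i}\cdot t^{j}+\mathcal O(n^{-3/2})\Big)^n.$$

Each moment of $L_\iota$ is therefore bounded, and the Gram matrix of $(L_\iota)_{|\iota|\le m}$ tends to $\operatorname{diag}(\iota!)$. This remains true after multiplication by $\chi=\mathbf 1\{\max_\iota|L_\iota|\le n^{1/10}\}$. Inverting the truncated Gram matrix gives linear combinations $T_\iota$ of the $\chi L_{\iota'}$, with bounded moments, such that

$$\mathbb E[T_\iota L_{\iota'}]=\mathbf 1\{\iota=\iota'\},\qquad \mathbb E[T_\iota T_{\iota'}]\to\mathbf 1\{\iota=\iota'\}/\iota!,\qquad |T_\iota|\le Cn^{1/10}.$$

*Estimator.* Given tangent vectors $e_\iota$ with $|e_\iota|\le n^{-7/5}$, set

$$y=\sum_{|\iota|\le m}\big(\partial^\iota\eta(0)+e_\iota\big)T_\iota=y'+y'',$$

where $y''$ is the component of $y$ in $\bigoplus V_{ij}$. Randomize as in proposition 4. Let $\xi=y''/P$ with probability $P=n^{-6/5}$, and $\xi=y'/(1-P)$ otherwise. In both cases $|\xi|\le Cn^{-1/10}$.

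In normal coordinates, the derivative of order $\iota$ of the bias of $\exp_\theta\xi$ is

$$e_\iota+\partial_t^\iota\,\mathbb E\big[L(t)E(\eta(t),\xi)\big]\big|_{t=0}.$$

The second term is continuous in $(e_\iota)$. By (19) and Leibniz's rule, it is $\mathcal O(n^{-3/2}+Pn^{-1/2})=o(n^{-7/5})$. Brouwer's theorem gives a choice of $(e_\iota)$ for which all these derivatives vanish.

*Risk.* By (8), $d\le C\log^2n$ on the whole ball, so the branch $y''/P$ costs $\mathcal O(P\log^2n)=o(1/n)$. In the other branch $\Omega=0$, hence $d=|\xi|^2$. That branch costs $b_0+\sum_jb_j+o(1/n)$, which is asymptotic to $\operatorname{tr}(\mathbf F^\dagger)$. ∎

### D. The local minimax bound

Proposition 5 shows that the gain obtained at $\theta$ cannot hold throughout a neighborhood of $\theta$.

**Proposition 5.** *Assume (A1)–(A3). Uniformly over $\theta$ and over all estimators,*

$$\sup_{\delta(\theta,\theta')\le n^{-1/4}}\mathbb E_{\theta'}\,d(\theta',\hat\theta)\ge(1-o(1))\operatorname{tr}(\widetilde{\mathbf F}^{-1}),$$

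*where the right-hand side is evaluated at $\theta$.*

*Proof:* Take a basis $(\eta_l)$ adapted to the summands that is $F$-orthonormal and $q$-orthogonal. Write $\sum_lt_l\eta_l=(K,Y)$, and let $\theta_t$ be the endpoint (3) of the velocity $(0,K,Y)$. Draw the $t_l$ independently from the density proportional to $\cos^2(\pi t_l/(2n^{1/8}))$ on $[-n^{1/8},n^{1/8}]$. This prior has Fisher information $\pi^2n^{-1/4}$, and $\delta(\theta,\theta_t)\le Cn^{-3/8}$ on its support. By (9), the Fisher information of the data for each $t_l$ is uniformly $1+o(1)$.

Let $\Pi_t$ and $\hat\Pi$ be the projectors onto the true and estimated subspaces. The subspace term of $d(\theta_t,\hat\theta)$ is at least

$$\tfrac12\|\hat\Pi-\Pi_t\|^2\ge\|U_\perp^H\hat\Pi U-U_\perp^H\Pi_tU\|^2.$$

Here $U_\perp^H\Pi_tU$ is a smooth function of $K$ whose derivative at zero is the identity.

Next, let $O_t$ be the polar factor in $d(\theta_t,\hat\theta)$, and put $\hat Y=\log(\Sigma^{-1/2}O_t\hat\Sigma O_t^H\Sigma^{-1/2})$. This matrix depends only on the data and on $K$. We use the inequality $\|\log(e^{-Y/2}e^{\hat Y}e^{-Y/2})\|\ge\|\hat Y-Y\|$, valid for Hermitian matrices [16, Thm. 6.1.4]. With congruence invariance, it shows that the remaining terms of $d$ are at least $\alpha\|\hat Y-Y\|^2+\beta(\operatorname{tr}(\hat Y-Y))^2$.

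Expanding these two bounds in the basis gives

$$d(\theta_t,\hat\theta)\ge\sum_lq(\eta_l)\big(\hat t_l-\varphi_l(t)\big)^2.$$

Here $\hat t_l$ depends only on the data and on the coordinates other than $t_l$, and $\partial\varphi_l/\partial t_l=1+o(1)$ uniformly.

Condition on those other coordinates. The van Trees inequality [12] bounds the mean of $(\hat t_l-\varphi_l)^2$ from below by $(\mathbb E\,\partial\varphi_l/\partial t_l)^2$ divided by the sum of the mean Fisher information and the prior information. This ratio is $1-o(1)$. Finally, $\sum_lq(\eta_l)=\operatorname{tr}(\widetilde{\mathbf F}^{-1})$. ∎

## VI. Conclusions and Perspectives

Under (A1)–(A3), the status of the bound conjectured in [1] depends on the class of estimators. It is vacuous for exactly unbiased estimators of compound Gaussian models. It is valid to first order as a local minimax bound. For locally unbiased estimators confined to a small ball, it holds to first order at condition numbers $o(n/\log n)$, a range that is optimal for $k\ge3$ and that extends to an explicit multiple of $n\log^3n$ for $k=2$. When all spikes are widely separated, the optimal risk falls to the bound already proved in [1].

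We have not determined the exact risk for $k\ge3$ when some ratios lie between $n/\log n$ and $n\log^3n$ and case (ii) of theorem 1 does not apply. Theorem 2(c) shows that $\mathcal C_n$ can overestimate it there. Growing dimensions and spikes tending to zero also remain to be studied.
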